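\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\complex}{\mathbb{C}}

\begin{document}
\title{Worst-case gap of the hypothesis testing bound for
quantum list decoding with a fixed encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi's strong converse for list decoding bounds the success
probability by that of a binary hypothesis test. For a fixed encoder,
this bound is exact when the states commute or the list has one element.
We determine asymptotically how loose it can be in general. For $N$
messages and lists of size $L$, consider the ratio of the optimal success
probability to the bound. Its infimum over all ensembles in all finite
dimensions is $(1+o(1))(1/\sqrt{L}+\sqrt{L/N})^2$ as $N\to\infty$,
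uniformly in $L$. Hence the bound can be improved by at most the factor
$(1+o(1))\sqrt{N}/4$, and random subspaces attain this factor. The same
method gives the optimal constant $(1+o(1))(1/\sqrt{k}+1/\sqrt{m})^2$,
as $km\to\infty$, for jointly measuring $k$ arbitrary POVMs with $m$
outcomes when the finite dimension is unrestricted.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{list} decoder, in the sense of Elias \cite{Elias} and
Wozencraft \cite{Wo}, names $L$ of the $N$ messages and succeeds if the
transmitted one is among them. Hayashi \cite{Hay} showed that the optimal
rate of $N/L$ over a classical-quantum channel is the ordinary capacity,
even for exponentially large lists. His strong converse follows Nagaoka
\cite{Nag} in reducing the problem to binary hypothesis testing. The
reduction uses one fact about the decoder: the effects of the $N$ events
``message $i$ is on the list'' sum to $L$ times the identity.

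For a given encoder, this reduction loses nothing in the classical case
(see \cite{AG}), nor in the quantum case with $L=1$ \cite{VV}. For quantum
lists it does lose, because effects with the correct sum need not belong
to one measurement. Dalai, Girardi \& Lami \cite{DGL} found such a loss
in the zero-error capacity of the trine channel, and Johnston et al.\
\cite{JLRS} studied when a given ensemble admits error-free lists. The
locking of classical information in random bases \cite{HLSW} is a related
effect. Approximation ratios with an optimized encoder are a different
problem, treated in \cite{BFGG,OB}.

In this paper, we ask by what factor the hypothesis testing bound can be
improved for a given encoder. We show that the smallest possible ratio of
the true success probability to the bound is asymptotically
\begin{align*}
\Bigl(\frac{1}{\sqrt L}+\sqrt{\frac{L}{N}}\Bigr)^2 ,
\end{align*}
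when the output dimension is finite but arbitrary. A decoder that makes
one informed guess attains the ratio $1/L$, and a decoder that makes $L$
blind guesses attains $L/N$. Our result says that the square roots of
these two numbers can always be added, up to a lower-order term, and that
nothing more can be guaranteed.

The problem has a well-studied relative. Divide the messages into $k$
groups of size $m$, and require one candidate from each group. Then the
decoder is a joint measurement of $k$ POVMs with $m$ outcomes \cite{BWW},
and the worst ratio is the generalized incompatibility robustness of the
most incompatible family \cite{SSC}. Sharp universal bounds are known for
pairs of measurements \cite{DFK} and for two-outcome measurements
\cite{BN1,Des}. General lower bounds appear in \cite{BN2,DFK,Des}, and
random measurements were shown to be nearly maximally incompatible in
several regimes \cite{BLN}. To our knowledge, the leading constant was
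not known when $k$ and $m$ grow together. We obtain it as well.

Our example consists of random subspaces, as in \cite{HLSW,BLN}, and we
analyze it with standard tools of free probability \cite{CM,Leh}. The
main part of this paper is the matching lower bound for every ensemble.
It uses the resolvent of a random sum with one term removed, which is
familiar from random matrix theory \cite{MP} and from the barrier method
\cite{BSS}, and the normalization of the square-root measurement
\cite{HW}. We apply these to a dual solution of the decoding problem. A
trace inequality then removes the need for any assumption of symmetry,
rank, or randomness.

\section{Main results}
All systems are finite-dimensional, and logarithms are natural. An
ensemble is a family $\rho=(\rho_1,\ldots,\rho_N)$ of positive
semidefinite matrices with $\sum_i\Tr\rho_i=1$. A channel $W$ and an
encoder $\varphi$ give the ensemble $\rho_i=W_{\varphi(i)}/N$. For a set
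$S$ of messages, we write $\rho_S\defeq\sum_{i\in S}\rho_i$.

An $L$-list decoder is a POVM $M=\{M_S\}$ indexed by the sets of size $L$.
Its marginals are $\hat M_i\defeq\sum_{S\ni i}M_S$, and the optimal
success probability is
\begin{align*}
P_L(\rho)\defeq\max_M\sum_i\Tr\rho_i\hat M_i
=\max_M\sum_S\Tr\rho_SM_S .
\end{align*}
By the duality theorem for state discrimination \cite{YKL},
\begin{align}
P_L(\rho)=\inf\{\Tr\sigma\mid\sigma>\rho_S
\text{ for all }|S|=L\}. \label{dual}
\end{align}
The same formula holds for any restricted family of lists.

The marginals satisfy $\sum_i\hat M_i=LI$. In particular, $Y_i=\hat M_i$
satisfies
\begin{align}
0\le Y_i\le I,\qquad \sum_iY_i\le LI. \label{relax}
\end{align}
Hence $P_L(\rho)$ is at most
\begin{align*}
Q_L(\rho)\defeq\max\Bigl\{\sum_i\Tr\rho_iY_i\Bigm|
Y\text{ satisfies (\ref{relax})}\Bigr\}.
\end{align*}

This is the best bound that the reduction in \cite{Hay} can give for the
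ensemble $\rho$. That reduction fixes a state $\omega$ and tests
$\bigoplus_i\rho_i$ against $\bigoplus_i\omega/N$, accepting the latter
with probability at most $L/N$. If $Y$ satisfies (\ref{relax}), then
$\bigoplus_iY_i$ is such a test for every $\omega$. Conversely,
semidefinite duality gives
\begin{align*}
Q_L(\rho)=\min_{X\ge0}\Bigl[L\,\Tr X+\sum_i\Tr(\rho_i-X)_+\Bigr].
\end{align*}
If a minimizer is written as $X=t\omega$, then no such test for this
$\omega$ accepts $\bigoplus_i\rho_i$ with probability above $Q_L(\rho)$.

We have $P_1=Q_1$, since for $L=1$ the family $Y$ can be enlarged to a
POVM. For commuting $\rho_i$ we also have $P_L=Q_L$, since both are
obtained by taking the $L$ largest weights at each common eigenvector.
We measure the gap in general by
\begin{align*}
c(N,L)\defeq\inf_\rho\frac{P_L(\rho)}{Q_L(\rho)},
\end{align*}
where $\rho$ ranges over all ensembles of $N$ messages in all finite
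dimensions. Equivalently, $c(N,L)$ is the largest $c$ such that every $Y$
satisfying (\ref{relax}) admits an $L$-list decoder with
$\hat M_i\ge cY_i$ for all $i$. The equivalence is the minimax theorem
for $\sum_i\Tr\rho_i(\hat M_i-cY_i)$ as a function of $\rho$ and $M$.

\begin{thm}\label{T1}
Let $1\le L\le N$ and $u\defeq 1/\sqrt L+\sqrt{L/N}$. Then
\begin{align}
u-\frac{5+\sqrt{2\log N}}{\sqrt N}\le\sqrt{c(N,L)}\le u. \label{main}
\end{align}
Moreover, for $2\le L<N$ there is an ensemble of equiprobable messages
with $Q_L(\rho)=1$ and $P_L(\rho)<u^2$.
\end{thm}

Since $u\ge2N^{-1/4}$, we obtain $c(N,L)=(1+o(1))u^2$ as $N\to\infty$,
uniformly in $L$. The worst list size is about $\sqrt N$, and
\begin{align*}
\min_Lc(N,L)=\frac{4+o(1)}{\sqrt N}.
\end{align*}

\begin{rem}
An elementary decoder enlarges $\{Y_i/L\}$ to a POVM, measures it, and
fills the rest of the list at random. It shows
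\begin{align*}
c(N,L)\ge\frac1L+\Bigl(1-\frac1L\Bigr)\frac{L-1}{N-1},
\end{align*}
which is asymptotically half of the true value at $L=\sqrt N$. Whenever
$\min\{L,N/L\}/\log N\to\infty$, Theorem \ref{T1} identifies the missing
term:
\begin{align*}
c(N,L)=\frac1L+\frac LN+\frac{2+o(1)}{\sqrt N}.
\end{align*}
\end{rem}

Next, let the messages be pairs $i=(x,j)$ with $1\le x\le k$ and
$1\le j\le m$. We call a list a transversal if it contains exactly one
pair for each $x$. Let $\tilde c(k,m)$ be the largest $c$ with the
following property: for any $k$ POVMs $\{Y_{x,j}\}_j$ on a common
finite-dimensional space, there is a POVM $M$ on the transversals with
$\hat M_{x,j}\ge cY_{x,j}$ for all $x,j$. This is the extremal value of
the generalized incompatibility robustness.

\begin{thm}\label{T2}
Let $u\defeq1/\sqrt k+1/\sqrt m$. Then $\tilde c(k,m)\le u^2$. If $u<1$,
we also have
\begin{align}
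\tilde c(k,m)\ge\Bigl(1-\frac{10}{(\log(1/u))^{1/4}}\Bigr)u^2.
\label{main2}
\end{align}
Further, $\tilde c(k,m)=(1+o(1))u^2$ as $km\to\infty$.
\end{thm}

The last assertion follows from the first two. This is clear along
sequences with $u\to0$. Along sequences with $\min\{k,m\}$ bounded, we
use $\tilde c(k,m)\ge\max\{1/k,1/m\}=(1+o(1))u^2$, which is obtained by
performing one of the POVMs at random or by guessing. Therefore, it
remains to construct the example and to prove the two lower bounds.

\section{Proof of Upper Bounds}
Let $k,m\ge2$. Take independent Haar unitaries $U_1,\ldots,U_k$ on
$\complex^m\otimes\complex^r$, and define $k$ projective measurements by
\begin{align*}
V_{x,j}\defeq U_x(|j\rangle\langle j|\otimes I)U_x^\dagger .
\end{align*}
We prove below that, almost surely, every set $S$ of $k$ pairs satisfies
\begin{align}
\lim_{r\to\infty}\Bigl\|\sum_{i\in S}V_i\Bigr\|
\le\frac{(\sqrt{m-1}+\sqrt{k-1})^2}{m}. \label{free}
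\end{align}

Suppose that $2\le L<N$. We put $k=L$ and $m=\lceil N/L\rceil$, keep $N$
of the $km$ pairs, and set $\rho_i=V_i/(rN)$. The choice $Y_i=V_i$ gives
$Q_L(\rho)=1$. Taking $\sigma$ proportional to $I$ in (\ref{dual}), we
obtain
\begin{align}
\varlimsup_{r\to\infty}P_L(\rho)
\le\frac{(\sqrt{m-1}+\sqrt{L-1})^2}{N}. \label{ex}
\end{align}
Since $m-1<N/L$, the right-hand side is less than $u^2$. For $L=1$ and
$L=N$ we have $u>1$. This proves the upper bound and the last assertion
of Theorem \ref{T1}.

When $N=km$, a joint measurement with $\hat M_i\ge cV_i$ is a list decoder
for this ensemble with success probability at least $c$. Thus, (\ref{ex})
also gives the upper bound of Theorem \ref{T2}, which is trivial for
$k=1$ or $m=1$.

\begin{rem}
Fewer than $k$ pairs are discarded, so we may discard at most one for
each $x$. Adding each discarded projection to a remaining $Y_i$ with the
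same $x$ gives $\sum_iY_i=LI$. Hence, Theorem \ref{T1} is unchanged if
the last condition in (\ref{relax}) is replaced by an equality.
\end{rem}

\subsection{Proof of (\ref{free})}
The sum equals $\sum_xU_xJ_xU_x^\dagger$, where the $J_x$ are diagonal
projections whose joint distribution does not depend on $r$. Their
normalized traces $t_x$ have average $1/m$.

We use the strong asymptotic freeness theorem of Collins \& Male
\cite{CM}. It states that if a tuple of deterministic matrices converges
strongly, then, almost surely, the norm of any polynomial in this tuple,
independent Haar unitaries, and their adjoints converges to its norm in
the free model with a faithful trace. Thus, the limit in (\ref{free}) is
$\|\sum_xe_x\|$ for freely independent projections $e_x$ with traces
$t_x$.

These projections act faithfully on the free product Hilbert space. Its
orthogonal basis consists of the nonzero words in the letters $e_x-t_x$
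with no two adjacent letters having the same index. Let $F_x$ project
onto the span of the words whose first index is $x$. Then
$\sum_xF_x\le I$. If $0<t_x<1$, the space is the orthogonal sum of the
planes spanned by $w$ and $(e_x-t_x)w$, where $w$ does not begin with
index $x$. On each plane,
\begin{align*}
e_x-dF_x=
\begin{pmatrix}
t_x&\sqrt{t_x(1-t_x)}\\
\sqrt{t_x(1-t_x)}&1-t_x-d
\end{pmatrix}.
\end{align*}
Hence, for $d\ge0$, we have $e_x\le dF_x+\lambda(t_x)I$, where
\begin{align*}
\lambda(t)\defeq\frac{1-d+\sqrt{(1-d)^2+4dt}}{2}.
\end{align*}
This inequality is also true for $t_x\in\{0,1\}$. Since $\lambda$ is
concave, $\|\sum_xe_x\|\le d+k\lambda(1/m)$. Now choose
\begin{align*}
v\defeq\sqrt{\frac{m-1}{k-1}},\qquad d\defeq\frac{m-2+(k-2)v}{m}.
\end{align*}
Then $\lambda(1/m)=(1+v)/m$, and $d+k\lambda(1/m)$ equals the right-hand
side of (\ref{free}). \hfill$\blacksquare$

\section{Proof of Lower Bounds}
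In this section, we bound the trace of every feasible $\sigma$ in
(\ref{dual}) from below. Let $S$ be a random set that contains each
message with positive probability, and let $A$ be a fixed matrix such that
$A>\rho_S$ always holds. We define
\begin{align*}
R_S&\defeq(A-\rho_S)^{-1},\qquad h\defeq(\bE R_S)^{-1/2},\\
T_i&\defeq h^{-1}\rho_ih^{-1},\\
G_i&\defeq h\,\bE[R_S\mid i\in S]\,h,\\
B_i&\defeq h\,\bE[R_{S\setminus\{i\}}\mid i\in S]\,h .
\end{align*}
Both lower bounds rest on three inequalities, whose proofs are postponed
to the end of the section. The first two are
\begin{align}
\Tr A&\ge\Tr h^2+\sum_i\Pr\{i\in S\}\,\Tr\rho_iG_i, \label{res}\\
B_i^{-1}&\ge G_i^{-1}+T_i. \label{cav}
\end{align}
For the third, put $f(t)\defeq t/(1-t)$. For arbitrary matrices $g\ge0$,
$0\le T<I$, $0\le Y\le I$, and any $\beta\ge0$, we have
\begin{align}
\Tr gTg\,f(T)\ge(2\beta+\beta^2)\Tr gTgY-\beta^2\Tr g^2Y. \label{tr}
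\end{align}

\subsection{Lower Bound of Theorem \ref{T1}: List Case}
If $\sqrt L\le5+\sqrt{2\log N}$, the claim follows from $c(N,L)\ge1/L$.
Otherwise, we define $p_0$ by
\begin{align*}
\sqrt{Np_0}=\sqrt L-\sqrt{2\log N}>5 .
\end{align*}
Select each message independently with probability $p_0$, and let $S$ be
the selected set conditioned on $|S|\le L$. Before the conditioning, the
Chernoff bound shows that $|S|\ge L$ has probability at most
\begin{align*}
e^{-Np_0}\Bigl(\frac{eNp_0}{L}\Bigr)^L
\le e^{-(\sqrt L-\sqrt{Np_0})^2}=N^{-2}.
\end{align*}
The conditioning can only increase the probability of $|S|<L$. Hence,
\begin{align*}
\tau&\defeq\Pr\{i\notin S,\ |S|=L\}\le N^{-2},\\
p&\defeq\Pr\{i\in S\}=p_0(1-\tau).
\end{align*}
The last equation follows from $p=\frac{p_0}{1-p_0}(1-p-\tau)$. We put
\begin{align*}
a\defeq\frac1{\sqrt L},\quad s\defeq\sqrt p,\quad
\gamma\defeq1-\frac\tau s,\quad\theta\defeq\gamma-s .
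\end{align*}
Since $N^{-1/2}\le s\le1-\sqrt{(2\log N)/N}$, we have
$1-\gamma\le N^{-3/2}$ and $0<\theta<1$.

Let $\sigma$ be feasible in (\ref{dual}). With
$\bar\rho\defeq\bE\rho_S$, which has trace $p$, we choose
\begin{align*}
A\defeq\bar\rho+\frac{\sigma-\bar\rho}{1-s}.
\end{align*}
Then $A-\rho_S\ge A-\sigma=s(A-\bar\rho)>0$. Operator convexity of the
inverse gives $\bE R_S\ge(A-\bar\rho)^{-1}$. Therefore,
\begin{align}
hR_Sh\le I/s,\qquad G_i\le I/s. \label{bd}
\end{align}

First, we bound $G_i$ in terms of $T_i$. The distribution of $S$ given
$i\notin S$ and $|S|<L$ coincides with that of $S\setminus\{i\}$ given
$i\in S$. Splitting $I=\bE\,hR_Sh$ into three cases and using (\ref{bd}),
we obtain
\begin{align*}
I\le pG_i+(1-p)B_i+\frac\tau sI .
\end{align*}
That is, $(1-p)B_i\ge\gamma I-pG_i\ge\theta I$. By (\ref{cav}),
\begin{align*}
0\le T_i&\le(1-p)(\gamma I-pG_i)^{-1}-G_i^{-1}\\
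&=(I-\gamma G_i^{-1})(\gamma I-pG_i)^{-1}.
\end{align*}
The last two factors commute, and the second is positive definite and at
most $I/\theta$. Hence, the first is positive semidefinite, and
$\theta T_i\le I-\gamma G_i^{-1}<I$. It follows that
\begin{align*}
G_i\ge\gamma(I-\theta T_i)^{-1}=\gamma\bigl(I+f(\theta T_i)\bigr).
\end{align*}

Next, let $Y$ attain $Q\defeq Q_L(\rho)$. We apply (\ref{tr}) with $g=h$
and $T=\theta T_i$, and sum over $i$. Since $\sum_iY_i\le LI$,
\begin{align*}
\sum_i\Tr\rho_iG_i\ge
\gamma\Bigl[1+(2\beta+\beta^2)Q-\frac{\beta^2L}{\theta}\Tr h^2\Bigr].
\end{align*}
We substitute this into (\ref{res}) with $\beta^2=\theta/(pL)$. The
coefficient of $\Tr h^2$ becomes $1-\gamma\ge0$, so the unknown matrix $h$
can be dropped. Using $\sqrt\theta\ge\theta$, we obtain
\begin{align*}
\Tr A\ge\gamma p+\gamma\theta(a^2+2as)Q .
\end{align*}
Now $\Tr\sigma=sp+(1-s)\Tr A$ and $Q\le1$. Thus,
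\begin{align*}
c(N,L)\ge\gamma s^2+\gamma(\gamma-s)(1-s)(a^2+2as).
\end{align*}

Finally, put $\xi\defeq1-\gamma$. Since
$\gamma(\gamma-s)(1-s)\ge1-2\xi-2s$, we have
\begin{align*}
c(N,L)&\ge(1-2\xi)(a+s)^2-2s(a^2+2as)\\
&\ge(a+s)\bigl[(1-2\xi)(a+s)-4as\bigr].
\end{align*}
The bracket is at most $a+s$, so it is a lower bound on $\sqrt{c(N,L)}$.
Here $as\le N^{-1/2}$, $2\xi(a+s)\le4N^{-3/2}$, and
$s\ge\sqrt{p_0}-N^{-2}$. As $N>25$, these estimates give
\begin{align*}
\sqrt{c(N,L)}\ge a+\sqrt{p_0}-\frac5{\sqrt N},
\end{align*}
which is the lower bound in (\ref{main}). \hfill$\blacksquare$

\subsection{Lower Bound of Theorem \ref{T2}: Transversal Case}
Put $\eta\defeq(\log(1/u))^{-1/4}$. We may assume $\eta<1/10$. Fix POVMs
$\{Y_{x,j}\}_j$, an ensemble $\rho$, and a matrix $\sigma$ with
$\sigma>\rho_S$ for all transversals $S$. By the minimax theorem and the
duality (\ref{dual}), it suffices to show
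\begin{align}
\Tr\sigma\ge(1-10\eta)u^2\Lambda,\qquad
\Lambda\defeq\sum_i\Tr\rho_iY_i. \label{goal}
\end{align}
Below, $x$ always denotes the first component of $i$.

Let $S$ be a uniform transversal, and let $A\defeq(1+\eta)\sigma$. Both
$R_S^{-1}$ and $h^2$ lie between $\eta\sigma$ and $(1+\eta)\sigma$. In
particular, $T_i\le I/\eta$ and $\rho_S\le R_S^{-1}/\eta$. The matrix
$B_i$ depends only on $x$, and we write it as $B_x$. It satisfies
$0<B_x\le I$.

The new difficulty is that $B_x$ need not be close to $I$ in norm. We
therefore remove the subspace on which it is small. Since
$R_S-R_{S\setminus\{i\}}\le R_S\rho_iR_S$ for $i\in S$, we have
\begin{align*}
\sum_x(I-B_x)\le h\,\bE[R_S\rho_SR_S]\,h\le I/\eta .
\end{align*}
For $0<\epsilon<1$, let $\Pi_x$ be the spectral projection of $B_x$ for
$[1-\epsilon,1]$, let $\Pi_x^\perp\defeq I-\Pi_x$, and put
$\delta(\epsilon)\defeq\sum_x\Tr\Pi_x^\perp h^2$. Then
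\begin{align*}
\int_0^1\delta(\epsilon)\,d\epsilon
=\sum_x\Tr(I-B_x)h^2\le\frac2\eta\Tr\sigma .
\end{align*}
Since $\int_{u^2}^ud\epsilon/\epsilon=\eta^{-4}$, we can fix
$\epsilon\in[u^2,u]$ such that $\delta\defeq\delta(\epsilon)$ satisfies
\begin{align}
\epsilon\delta\le2\eta^3\Tr\sigma. \label{scale}
\end{align}

Define $\theta\defeq1-\epsilon$, $h_x\defeq\Pi_xh\Pi_x$, and
$T_i'\defeq\theta\Pi_xT_i\Pi_x$. Compressing (\ref{cav}), we obtain
\begin{align*}
\Pi_xG_i^{-1}\Pi_x\le\theta^{-1}(\Pi_x-T_i').
\end{align*}
Hence $T_i'<I$. The matrix $G_i$ dominates the inverse of
$\Pi_xG_i^{-1}\Pi_x$ taken on the range of $\Pi_x$, because conjugating
that inverse by $G_i^{-1/2}$ gives a projection. Therefore,
\begin{align}
G_i\ge\theta\bigl(\Pi_x+f(T_i')\bigr). \label{G2}
\end{align}
We average this over $j$ and compress it by $\Pi_x$. Since
$\frac1m\sum_jG_{x,j}=I$, the result is
\begin{align}
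\frac\theta m\sum_jf(T_{x,j}')\le\epsilon\Pi_x. \label{small}
\end{align}

Now we replace $h$ by $h_x$, using the Hilbert--Schmidt inequality
\begin{align}
\|X+X'\|_2^2\ge(1-\eta)\|X\|_2^2-\eta^{-1}\|X'\|_2^2 . \label{HS}
\end{align}
Since $T_i\le I/\eta$ and $\sum_jY_{x,j}=I$, every matrix $X$ satisfies
\begin{align*}
\sum_j\|T_{x,j}^{1/2}XY_{x,j}^{1/2}\|_2^2\le\eta^{-1}\|X\|_2^2 .
\end{align*}
Both $\sum_x\|h-h\Pi_x\|_2^2$ and $\sum_x\|h-h_x\|_2^2$ are at most
$2\delta$, and $\Lambda=\sum_i\|T_i^{1/2}hY_i^{1/2}\|_2^2$. Thus, with
$\Lambda'\defeq\max\{0,(1-\eta)\Lambda-2\delta/\eta^2\}$, inequality
(\ref{HS}) yields
\begin{align}
\sum_i\Tr\rho_i\Pi_x
&\ge\sum_i\|T_i^{1/2}h\Pi_xY_i^{1/2}\|_2^2\ge\Lambda', \label{e1}\\
\sum_i\Tr h_xT_i'h_xY_i
&=\theta\sum_i\|T_i^{1/2}h_xY_i^{1/2}\|_2^2\ge\theta\Lambda'. \label{e2}
\end{align}
Further, $hf(T_i')^{1/2}=(h_x+\Pi_x^\perp h)f(T_i')^{1/2}$, and
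(\ref{small}) implies
\begin{align*}
\frac\theta m\sum_i\|T_i^{1/2}\Pi_x^\perp hf(T_i')^{1/2}\|_2^2
\le\frac{\epsilon\delta}{\eta}.
\end{align*}
Using (\ref{HS}) once more, we obtain
\begin{align}
&\frac\theta m\sum_i\Tr\rho_if(T_i')\nonumber\\
\ge{}&\frac{1-\eta}m\sum_i\Tr h_xT_i'h_xf(T_i')
-\frac{\epsilon\delta}{\eta^2}\nonumber\\
\ge{}&(1-\eta)\Bigl[\frac{2\beta+\beta^2}{m}\theta\Lambda'-\Tr h^2\Bigr]
-\frac{\epsilon\delta}{\eta^2}. \label{e3}
\end{align}
The last step uses (\ref{tr}) with $g=h_x$ and $\beta\defeq\sqrt{m/k}$,
together with (\ref{e2}) and $\sum_i\Tr h_x^2Y_i\le k\,\Tr h^2$.

We combine (\ref{res}), (\ref{G2}), (\ref{e1}), and (\ref{e3}). Since
$(1+\beta)^2/m=u^2\le\epsilon$,
\begin{align*}
(1+\eta)\Tr\sigma
&\ge(1-\eta)\theta u^2\Lambda'-\frac{\epsilon\delta}{\eta^2}\\
&\ge(1-\eta)^2\theta u^2\Lambda-\frac{3\epsilon\delta}{\eta^2}.
\end{align*}
By (\ref{scale}) and $\epsilon\le u\le\eta$, we arrive at
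$(1+7\eta)\Tr\sigma\ge(1-\eta)^3u^2\Lambda$, which implies (\ref{goal}).
\hfill$\blacksquare$

\subsection{Proof of (\ref{res}) and (\ref{cav})}
Since $\bE\,hR_Sh=I$ and $A=R_S^{-1}+\rho_S$, we have
\begin{align*}
\Tr A=\bE\,\Tr R_S^{-1}hR_Sh+\bE\,\Tr\rho_ShR_Sh .
\end{align*}
The second term is the sum in (\ref{res}). For the first term, we use an
eigenbasis of $R_S$ with eigenvalues $r_\mu$:
\begin{align*}
\Tr R_S^{-1}hR_Sh
=\sum_{\mu,\nu}\frac{|h_{\mu\nu}|^2}{2}
\Bigl(\frac{r_\mu}{r_\nu}+\frac{r_\nu}{r_\mu}\Bigr)\ge\Tr h^2 .
\end{align*}
This proves (\ref{res}).

For a random matrix $X>0$ and a fixed vector $v$, completing the square
gives
\begin{align*}
\langle v|(\bE X^{-1})^{-1}|v\rangle
=\min_{w:\,\bE w=v}\bE\langle w|X|w\rangle,
\end{align*}
where $w$ is a random vector. The minimizer is
$w=X^{-1}(\bE X^{-1})^{-1}v$. Every admissible $w$ satisfies
$\bE\langle w|\rho_i|w\rangle\ge\langle v|\rho_i|v\rangle$. Hence,
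\begin{align*}
\bigl(\bE(X+\rho_i)^{-1}\bigr)^{-1}\ge(\bE X^{-1})^{-1}+\rho_i .
\end{align*}
We take $X=A-\rho_S$, conditioned on $i\in S$, and multiply by $h^{-1}$ on
both sides. This proves (\ref{cav}). \hfill$\blacksquare$

\subsection{Proof of (\ref{tr})}
The function $\psi(t)\defeq t/\sqrt{1-t}=(1-t)^{-1/2}-(1-t)^{1/2}$ is
nonnegative and convex on $[0,1)$. Put $\Psi\defeq\psi(T)$. In an
eigenbasis of $T$ with eigenvalues $t_\mu$, we have
\begin{align*}
\Tr gTg\,f(T)
&=\sum_{\mu,\nu}|g_{\mu\nu}|^2\frac{t_\mu t_\nu}{2}
\Bigl(\frac1{1-t_\mu}+\frac1{1-t_\nu}\Bigr)\\
&\ge\sum_{\mu,\nu}|g_{\mu\nu}|^2\psi(t_\mu)\psi(t_\nu)\\
&=\Tr(\Psi^{1/2}g\Psi^{1/2})^2 .
\end{align*}
The last expression is monotone in $g\ge0$. Operator monotonicity of the
square root shows that $g_0\defeq(gYg)^{1/2}$ satisfies $g_0\le g$. Hence,
\begin{align*}
\Tr gTg\,f(T)\ge\Tr(\Psi^{1/2}g_0\Psi^{1/2})^2
=\|g_0^{1/2}\Psi g_0^{1/2}\|_2^2 .
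\end{align*}
Put $y\defeq\Tr g_0^2=\Tr g^2Y$ and $z\defeq\Tr g_0^2T=\Tr gTgY$. If
$y=0$, then $z=0$ and (\ref{tr}) is trivial. Otherwise $z<y$. The
Cauchy--Schwarz inequality and Jensen's inequality for the state $g_0^2/y$
give
\begin{align*}
\|g_0^{1/2}\Psi g_0^{1/2}\|_2^2
&\ge\frac{(\Tr g_0^2\Psi)^2}{y}
\ge y\,\psi\Bigl(\frac zy\Bigr)^2=\frac{z^2}{y-z}\\
&\ge2\beta z-\beta^2(y-z),
\end{align*}
which is (\ref{tr}). \hfill$\blacksquare$

\section{Concluding remark}
The identity $\sum_i\hat M_i=LI$ suffices to determine the capacity of
list decoding \cite{Hay}, and our example does not affect that theorem, in
which the encoder is optimized. For a fixed encoder, Theorem \ref{T1}
shows that the same identity can overestimate the success probability by
a factor asymptotic to $NL/(\sqrt N+L)^2$, and by no more. The worst case
is asymptotically that of subspaces in free position. In this respect the
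lower bound resembles the Alon--Boppana bound, with the edge of the
Marchenko--Pastur law in place of the spectral radius of a tree.

Two questions remain. First, our example takes the dimension to infinity,
and we have not determined the worst ratio in a prescribed dimension.
Second, the case $L=1$ shows that the error term in (\ref{main}) cannot be
uniformly smaller than $1/\sqrt N$, but we do not know whether the factor
$\sqrt{\log N}$ is necessary.

\end{document}
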